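# The Distribution of Canonical Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Canonical Representation Hypothesis (CRH) of Ziyin, Chuang, Galanti and Poggio aligns the weights of a hidden layer with the second moments of its activations and gradients. We ask what these averages conceal: does alignment hold for single inputs, and how is a canonical representation distributed? We answer both questions for deep nonlinear networks that fit a noisy piecewise linear teacher with $k\ge2$ outputs while minimizing weight decay plus gradient noise. No symmetry of the task is assumed. In all but a vanishing fraction of layers, the gradient covariance of a typical single input aligns with the weights. For the exact noise term of SGD and clipped activations, the mean squared parameter gradient of an input is proportional to $p^{-2/(k+2)}$, where $p$ is the density of its target. For the mean-field noise term, with ReLU or clipped activations, the representation converges to an explicit spherical distribution in which the activation norm ranks targets by rarity. This distribution obeys an infinite hierarchy of alignment relations, whose first member is the representation-gradient alignment of the CRH. The main tool is an area formula for nearly low-rank networks whose error does not grow with depth.

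## 1 Introduction

A hidden layer turns the data into a random vector. A theory of representations should ultimately predict the distribution of this vector and the sensitivity of the loss at each of its values. The CRH [1] is a step in that direction. It proposes that gradient noise and weight decay drive the activation covariance, the gradient covariance and the weight Gram matrix into mutual proportion.

Second moments leave much undecided. A Gaussian, a uniform distribution on a cube and a set of clusters can share one covariance. Gradients can be isotropic on average while being anisotropic at every input. The CRH therefore does not say whether a canonical representation has a canonical shape.

We show that it does in a standard variational model of SGD. Weight decay confines the bulk of a deep network to as few dimensions as the task permits. Gradient noise then determines how the data are packed into those dimensions, and this packing problem can be solved.

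Our contributions are:

1. A proof that gradient-weight alignment holds input by input, with an explicit factor of proportionality (Theorems 1 and 2).
2. The limiting distribution of the representation under mean-field noise, and the hierarchy of relations that it satisfies (Theorem 2).
3. A sharp floor on the gradient noise of networks of nearly minimal norm, and two ways in which the conclusions break (Theorem 3 and Proposition 1).

Section 2 reviews related work. Section 3 states the new relations, Sections 4 and 5 give the results, and Section 6 interprets them. All proofs are in Appendix B.

## 2 Related Works

The entropic loss models SGD by adding the expected squared gradient norm to the objective [2, 3, 4]. Ziyin and Chuang [5] minimize it over deep linear networks that fit a teacher. They obtain representation-gradient alignment and universal representations, and leave nonlinear networks open. Arditi et al. [6] solve the linear identity task in the same framework and confirm the predictions in SGD experiments. In these models the representation is a linear image of the input, and the gradient covariance does not depend on the input.

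For nonlinear networks, the closest result is due to Jacot [7]. At nearly minimal norm, most weight matrices are close to partial isometries of rank $k$. Under a bound on the tangent kernel, most representations are nearly $k$-dimensional. We determine what occupies these $k$ dimensions. Recent work also identifies obstructions to alignment caused by activation functions [8, 9]. To our knowledge, neither the distribution nor the single-input gradient covariance has previously been determined for these networks. Appendix A credits the ideas that we take from other fields.

## 3 Alignment Beyond Second Moments

Consider a layer $h_b=Wh_a+\beta$ and a per-sample loss $\ell$. For $c\in\{a,b\}$, let $g_c=-\nabla_{h_c}\ell$ and
$$H_c=\operatorname{cov}(h_c),\qquad G_c=\mathbb E[g_cg_c^\top],\qquad Z_a=W^\top W,\qquad Z_b=WW^\top .$$
We subtract the mean of $h_c$, as is done in the experiments of [1]. The CRH states that $H_c\propto G_c\propto Z_c$ for both values of $c$. It includes gradient-weight alignment (GWA), $G_c\propto Z_c$, and representation-gradient alignment (RGA), $H_c\propto G_c$.

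Let $G_c(x)=\mathbb E[g_cg_c^\top\mid x]$, where only the label is averaged. Put $\hat h_c=(h_c-\mathbb Eh_c)/\sqrt{\operatorname{Tr}H_c}$ and $\hat g_c=g_c/\sqrt{\operatorname{Tr}G_c}$. We study two stronger relations:
$$\text{pointwise GWA:}\qquad G_c(x)\propto Z_c\quad\text{for almost every }x,\tag{1}$$
$$\text{nonlinear RGA:}\qquad \mathbb E[\hat h_c\,\varphi(\hat h_c)]=\mathbb E[\hat g_c\hat g_c^\top\nabla\varphi(\hat h_c)]\quad\text{for all test functions }\varphi .\tag{2}$$

Averaging (1) gives the GWA, and linear $\varphi$ in (2) gives the RGA. In probabilistic terms, (2) says that the conditional gradient covariance is a *Stein kernel* [10] of the representation.

This raises three questions. Does the balance of noise and regularization produce (1) and (2)? Which distribution does it select? When does the selection fail?

## 4 Noise-Regularization Balance Determines the Distribution

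**Notation.** The activation $\sigma$ is the nearest-point map onto a closed interval $\mathcal I\ne\mathbb R$ with nonempty interior. This covers ReLU, ReLU6 and hard tanh. We set $\sigma'=1$ in the interior of $\mathcal I$ and $\sigma'=0$ elsewhere. A network of depth $D$ is
$$h_a^1=x\in\mathbb R^d,\qquad h_b^i=W_ih_a^i+\beta_i,\qquad h_a^{i+1}=\sigma(h_b^i),\qquad f(x)=h_b^D\in\mathbb R^k .$$
The hidden width $n\ge d+k+2$ is fixed. The columns of $U$ and $V$ are the top $k$ left and right singular vectors of $W$. Piecewise linear (PL) maps are continuous and have finitely many pieces. The loss is $\ell=\frac12\|f(x)-y\|^2$.

**Assumption 1 (Task).** *The input has a compactly supported density, and $y=f^*(x)+\xi$, where $f^*$ is PL and $k\ge2$. The noise $\xi$ is centered and independent of $x$, with covariance $\Sigma\succ0$. The scaled target $Y=\Sigma^{1/2}f^*(x)$ has a bounded density $p$, and $\int_{\{p>0\}}p^{-\varepsilon}<\infty$ for some $\varepsilon>0$.*

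We call
$$q=p(Y)^{-2/(k+2)}$$
the *rarity* of an input.

For learning rate $\eta$ and weight decay $\gamma$, the entropic loss is $\mathbb E\ell+\frac\gamma2\sum_i\|W_i\|_F^2+\frac\eta4\mathbb E\|\nabla\ell\|^2$. As in [5, 6], we model small $\eta$ and $\gamma$ by making the fit a constraint. Call a network *exact* if $f(x)=f^*(x)$ almost surely. Over exact networks, we minimize
$$F=\sum_{i=1}^D\big(\|W_i\|_F^2+\lambda S_i\big),\qquad\lambda=\frac{\eta}{2\gamma}.$$
We treat two forms of the noise term:
$$\text{full noise:}\quad S_i=\mathbb E\big[(1+\|h_a^i\|^2)\|g_b^i\|^2\big],\qquad\qquad\text{mean-field noise:}\quad S_i=\operatorname{Tr}H_a^i\operatorname{Tr}G_b^i .$$
The first equals $\mathbb E\|\nabla_{(W_i,\beta_i)}\ell\|^2$. The second keeps the weight gradient of the centered layer and factorizes its two norms, as the mean-field assumption of [1] does.

**Assumption 2 (Regime).** *As $D\to\infty$, we have $\lambda\to0$ and $\lambda D\to\infty$. The networks are exact and satisfy $F\le\inf F+o(\lambda D)$.*

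A limit holds *in almost every layer* if it holds along every sequence of layers chosen from suitable sets of $D-o(D)$ layers. We first give the intuition, then the theorems.

**Packing.** Weight decay leaves a $k$-dimensional coordinate $u$ in each layer. Let $M$ be the Jacobian of $Y$ with respect to $u$. A unit of probability then occupies volume $v=1/(p(Y)|\det M|)$ in representation space. Different targets should need different places, so we expect
$$\mathbb E[v\,\mathbf 1\{u\in A\}]\le|A|\quad\text{for every Borel set }A\subset\mathbb R^k.\tag{3}$$
This is the hard step. The weights are only approximately of rank $k$. A network might stack several sheets of data over one region, keep them apart with tiny singular values, and separate them many layers later. We prove that it cannot afford to do so in a positive fraction of layers.

**Alignment.** The noise is measured by $\|M\|_F^2$, whereas (3) involves only $\det M$. At a fixed determinant, the norm is smallest when $M$ is a multiple of an orthogonal matrix. This is (1). A nonlinear network can approach this optimum by cutting the targets into small cubes and rearranging them. The cost is paid in boundedly many layers, and the gain is collected in all the others.

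**Theorem 1 (Pointwise alignment).** *Let $\mathcal I$ be bounded and use the full noise. Define*
$$\mathcal V=\sup_E\int_{E\cap\mathcal I^n}(1+\|h\|^2)^{-k/2}\,dh,\qquad\kappa=\Big(\frac{\mathbb Eq}{\mathcal V}\Big)^{2/k},\qquad S_*=k\kappa\,\mathbb Eq,$$
*where $E$ ranges over affine $k$-planes. Under Assumptions 1 and 2, $\inf F=kD+\lambda D(S_*+o(1))$. In almost every layer, $W-UV^\top\to0$ and:*

1. *For $c\in\{a,b\}$,*
$$\mathbb E\big\|(1+\|h_a\|^2)\,G_c(x)-\kappa\,q\,Z_c\big\|\to0 .$$
2. *If inputs are weighted by $q/\mathbb Eq$, every limit point of the law of $h_a$ has density $\mathcal V^{-1}(1+\|h\|^2)^{-k/2}$ on a section $E\cap\mathcal I^n$ that attains $\mathcal V$.*

**Distribution.** With mean-field noise, the variance confines the representation and sorts the inputs by radius. Let $Q$ be the quantile function of $q$. The *canonical distribution* is the radial density $\rho$, on a ball of radius $R$ in $\mathbb R^k$, that solves
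$$\rho(r)=\frac{\chi(r)^{k/2}}{Q(t(r))},\qquad\chi(r)=\frac2{k+2}\int_r^R\frac{s\,ds}{Q(t(s))},\qquad t(r)=\int_{\|u\|<r}\rho,\qquad t(R)=1.\tag{4}$$
Lemma 3 shows that there is exactly one solution. We set $\chi=0$ beyond $R$, draw $u_*\sim\rho$, and write $q_*=Q(t(\|u_*\|))$ and $m=\mathbb E\|u_*\|^2$.

**Theorem 2 (Canonical distribution).** *Let $\mathcal I$ be bounded or unbounded, use the mean-field noise, and set $S_*=m^2$. Under Assumptions 1 and 2, $\inf F=kD+\lambda D(S_*+o(1))$. Put $\alpha^2=\operatorname{Tr}H_a/m$ and $u=V^\top(h_a-\mathbb Eh_a)/\alpha$. In almost every layer, $W-UV^\top\to0$ and:*

1. *(Compactness) Both $(h_a-\mathbb Eh_a)/\alpha-Vu$ and $(h_b-\mathbb Eh_b)/\alpha-Uu$ tend to zero in $L^2$.*
2. *(Distribution) $(u,q)\to(u_*,q_*)$ in law, and $\mathbb E\|u\|^2\to m$.*
3. *(Pointwise GWA) $\mathbb E\|\alpha^2G_c(x)-q\,\chi(\|u\|)Z_c\|\to0$ for $c\in\{a,b\}$.*
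4. *(Nonlinear RGA) For every $C^1$ function $\varphi$ with bounded gradient, the difference between the two sides of (2) tends to zero.*

*In particular, all six relations of the CRH hold in the limit after normalizing traces.*

**Remark.** Equation (4) describes an ideal gas at rest in a harmonic trap. Its temperature is the local gradient variance $\tau_*=q_*\chi$, and its pressure is $\rho\tau_*$. Hydrostatic balance reads $\nabla(\rho\tau_*)=-\rho u$, which is (2). The RGA is the tensor virial theorem for this gas.

## 5 The Noise Floor and Breaking of the Distribution

The lower bound behind both theorems does not require the noise to be minimized.

**Theorem 3 (Noise floor).** *Under Assumption 1, take the activation, noise and constant $S_*$ of either theorem. If exact networks satisfy $\sum_i\|W_i\|_F^2\le kD+o(D)$, then $\liminf S_i\ge S_*$ in almost every layer.*

For mean-field noise, this is the sharp uncertainty relation $\operatorname{Tr}H_a\operatorname{Tr}G_b\ge m^2-o(1)$. The next result shows that Theorems 1 and 2 need both the nonlinearity and sufficiently strong weight decay.

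**Proposition 1 (Breaking).** *Let Assumption 1 hold.*

1. *In an exact linear network, the nonzero eigenvalues of $H_cG_c$ are those of $\operatorname{cov}(Y)$. The CRH therefore fails in every layer unless $\operatorname{cov}(Y)\propto I$.*
2. *In the setting of either theorem, fix $\lambda>1/S_*$ instead, and let exact networks satisfy $F\le\inf F+o(D)$. Then*
$$\limsup\frac1D\sum_iS_i\le\frac1\lambda<S_*,\qquad\liminf\frac1D\sum_i\|W_i\|_F^2>k .$$

In the second case, paying for an extra dimension is cheaper than paying the noise floor. We do not know whether $1/S_*$ is the exact threshold.

## 6 Insights

### 6.1 A Power Law Across Inputs

Taking the trace in Theorem 1 gives
$$\mathbb E\big[\|\nabla_{(W_i,\beta_i)}\ell\|^2\mid x\big]\to k\kappa\,p(Y)^{-2/(k+2)}\quad\text{in }L^1.$$
The power laws of [1] compare eigenvalues, whereas this one compares inputs. Every input is fitted equally well and has the same label noise. Rare targets nevertheless have larger gradients, because the network compresses them more.

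### 6.2 The Activation Norm Is Universal

Suppose that $q$ has a continuous distribution function $\mathcal P$. Theorem 2 then gives $\|u\|-t^{-1}(\mathcal P(q))\to0$ in probability. Common targets lie near the center of the representation, and rare ones lie near its edge. Networks with different widths, activations and encodings of the input thus agree on the normalized, centered activation norm of a typical sample. This is a nonlinear counterpart, for norms, of the universality in [5]. The theorem makes no such claim for directions.

### 6.3 Uniform Targets

If $Y$ is uniform on a set of any shape, then (4) gives
$$\rho(u)\propto(R^2-\|u\|^2)_+^{k/2},\qquad\tau_*=\frac{R^2-\|u\|^2}{k+2}.$$
Here $\|u_*\|^2/R^2$ has law $\mathrm{Beta}(k/2,k/2+1)$. Both $\|u_*\|^2$ and $\tau_*$ have relative fluctuations of order $k^{-1/2}$, so the mean-field factorization becomes accurate on this solution as $k$ grows.

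Consider learning the identity on the unit square with uniform inputs and $\Sigma=I$. A network that copies its input satisfies the CRH exactly and has mean-field noise $1/3$ per layer. The optimum is $8/(9\pi)\approx0.283$. It is approached by turning the square into a disc with a parabolic density. Thus even an exactly canonical network can have the wrong distribution.

## 7 Conclusion

In the model studied here, the balance of noise and regularization determines much more than second moments. It aligns gradients with weights input by input. Under mean-field noise, it also selects a distribution that depends on the task only through $k$ and the law of $p(Y)$.

The results concern global near-minimizers among exact networks, and we do not prove that SGD finds them. They hold at fixed width and come without rates in $D$. Pointwise GWA holds for both noise terms, but the spherical distribution and (2) are proved only for the mean-field term. The full noise with an unbounded activation remains open, and the predictions have not been tested experimentally.

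## A More Related Works

The exponent $2/(k+2)$ and the Hölder argument behind it come from high-resolution quantization [11]. Conformal Jacobians and piecewise uniform constructions appear in multidimensional companding and quantization [12, 13]. Related variational problems arise in analog coding [14], where extra dimensions are used to suppress noise, and in efficient neural coding [15]. In those subjects the coding problem is given, whereas here it must be derived from a network with no imposed bottleneck.

Sorting by rarity parallels Lorenz's sorting of air parcels by potential temperature [16]. Lemma 1 draws on stable-manifold theory for maps with singularities [17], although its proof is self-contained. The log-determinant accounting in Lemma 2 and the use of repeated identity layers in Lemma 5 follow [7].

## B Theory and Proofs

Throughout, $C$ depends only on $n$ and may change between occurrences. We write $s_j(A)$ for singular values, $\operatorname{vol}A=s_1(A)\cdots s_k(A)$, and $K^r$ for the $r$-neighborhood of $K$. A *gate matrix* $\Lambda$ is the diagonal matrix of the values of $\sigma'$ in a layer. The output layer has gate matrix $I$.

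Backpropagation gives the true Jacobian at Lebesgue-almost every input. Indeed, on each linear region a preactivation is either constant or almost everywhere outside $\partial\mathcal I$.

### B.1 The Packing Inequality

**Lemma 1 (Approximate area formula).** *There is $\epsilon_0(n)>0$ such that the following holds for $0<\epsilon\le\epsilon_0$. Let $\psi:\mathbb R^n\to\mathbb R^k$ be a network of width $n$ with weights $A_1,\dots,A_N$. Put*
$$\mu_j=\max\{1,\|A_j\|,\epsilon^{-6}s_{k+1}(A_j)\},$$
*and suppose that $\mu_1\cdots\mu_j\le2^j$ for all $j$. Let $V$ contain the top $k$ right singular vectors of $A_1$, and set $T_0=V$ and $T_j(z)=\Lambda_j(z)A_jT_{j-1}(z)$.*

*Let $z$ be random and let $\psi(z)$ have a density $p_0$. Let $\mathcal R$ be the event that $\|z-z_0\|\le r$ and $s_k(T_j(z))\ge2^{-j}$ for all $j$. Then, for every cube $K\subset\mathbb R^k$,*
$$\mathbb E\left[\frac{\mathbf 1_{\mathcal R}\,\mathbf 1\{V^\top(z-z_0)\in K\}}{p_0(\psi(z))\,|\det T_N(z)|}\right]\le(1+C\epsilon)|K^{C\epsilon r}|+C\epsilon r^k .$$

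*Proof.* Replacing $\psi$ by $\psi(z_0+r\,\cdot)/r$ changes only the biases and $\mathcal I$. We may therefore take $z_0=0$ and $r=1$.

*Step 1: transverse perturbations decay.* Let $B_j=\bar\Lambda_jA_j$, where $\bar\Lambda_j$ is diagonal with entries in $[0,1]$. Suppose that $\bar T_j=B_j\cdots B_1V$ satisfies $s_k(\bar T_j)\ge2^{-j-1}$ for all $j$. For a vector $b$ inserted after layer $i\ge1$, and for $j\ge i$, write
$$B_j\cdots B_{i+1}b=\bar T_je_j+b_j^\perp,\qquad b_j^\perp\perp\operatorname{range}\bar T_j .$$
We claim that
$$\|e_j\|\le C^i\|b\|,\qquad\|b_j^\perp\|+\|e_j-e_N\|\le C^j\epsilon^{6(j-i)}\|b\|.\tag{5}$$

The columns of $\bar T_j$ and the propagated vector span a $(k+1)$-volume of $\|b_j^\perp\|\operatorname{vol}\bar T_j$. Each $B_l$ multiplies such volumes by at most $\mu_l^{k+1}\epsilon^6$. Hence
$$2^{-k(j+1)}\|b_j^\perp\|\le2^{(k+1)j}\epsilon^{6(j-i)}\|b\| .$$
Moreover, $\bar T_j(e_j-e_{j-1})$ is an orthogonal projection of $B_jb_{j-1}^\perp$. Thus $\|e_j-e_{j-1}\|\le2^{2j+1}\|b_{j-1}^\perp\|$. Since $\|e_i\|\le2^{i+1}\|b\|$, summing geometric series proves (5).

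*Step 2: weak neurons have little effect.* Fix $z$ for which $\mathcal R$ holds. Call a neuron of layer $j<N$ *weak* if its row of $A_jT_{j-1}(z)$ has norm at most $\epsilon^j$, and *strong* otherwise. Suppose that each $\bar\Lambda_j$ differs from $\Lambda_j(z)$ only at weak neurons. We claim that
$$s_k(\bar T_j)\ge2^{-j-1}\quad\text{for all }j,\qquad\|T_N^{-1}\bar T_N-I\|\le C\epsilon.\tag{6}$$

Let $T^{(i)}_j$ use the true gates through layer $i$ and the modified gates afterwards. Then $T^{(N-1)}=T$ and $T^{(0)}=\bar T$. The products $T_j^{(i-1)}$ and $T_j^{(i)}$ agree for $j<i$. For $j\ge i$, their difference is
$$B_j\cdots B_{i+1}(\bar\Lambda_i-\Lambda_i)A_iT_{i-1},\qquad\text{where }\|(\bar\Lambda_i-\Lambda_i)A_iT_{i-1}\|\le\sqrt n\,\epsilon^i .$$
If $T^{(i)}$ meets the hypothesis of Step 1, applying (5) to each column gives
$$T_j^{(i-1)}=T_j^{(i)}(I+X)+X^\perp,\qquad\|X\|\le(C\epsilon)^i,$$
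where the columns of $X^\perp$ are orthogonal to the range of $T_j^{(i)}$. It follows that $s_k(T_j^{(i-1)})\ge(1-(C\epsilon)^i)s_k(T_j^{(i)})$. Since $\prod_{i\ge1}(1-(C\epsilon)^i)\ge1/2$, downward induction on $i$ proves the first claim. At $j=N$ the matrices are square and invertible, so $X^\perp=0$. Multiplying the factors $I+X$ proves the second claim.

*Step 3: a point of the plane with the same output.* Call a strong neuron of layer $j$ *critical* if its preactivation at $z$ is within $\epsilon^{2j}$ of $\partial\mathcal I$. Let $j^*$ be the last layer with a critical neuron, or $0$ if there is none. To *freeze* a neuron is to replace $\sigma$ by the affine branch used at $z$. Form $\psi_z$ by freezing all neurons through layer $j^*$, and all strong neurons afterwards. Then $\psi_z(z)=\psi(z)$.

Differences between two inputs propagate through $\psi_z$ by secant gates of the kind considered in Step 2. By (6), the map $e\mapsto T_N^{-1}\psi_z(Ve)-e$ is $C\epsilon$-Lipschitz. The contraction principle gives a point $e^*$ with $\psi_z(Ve^*)=\psi(z)$.

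Take the secant gates between $z$ and $Ve^*$. Apply Step 1 with $i=1$ and $b=B_1(I-VV^\top)z$, which has norm at most $2\epsilon^6$. After layer $j$, the two trajectories differ by
$$\bar T_j(V^\top z-e^*+e_j)+b_j^\perp .$$
This vanishes at $j=N$, so $V^\top z-e^*=-e_N$. By (5), $\|V^\top z-e^*\|\le C\epsilon^6$, and the difference after layer $j$ is at most $C^j\epsilon^{6j}$. The preactivations therefore differ by at most $C\epsilon^6$ in layer $1$, and by at most $C^j\epsilon^{6(j-1)}$ in layer $j\ge2$. For small $\epsilon$, these bounds are below $\epsilon^{2j}$.

Consequently, no strong neuron after layer $j^*$ changes branch near $Ve^*$, and freezing it has no effect there. Let $\iota$ list the branches in the first $j^*$ layers. Let $\Psi_\iota(e)$ be the output at $Ve$ of the network in which only those layers are frozen. Then $\Psi_\iota=\psi_z(V\cdot)$ near $e^*$, and $\Psi_\iota$ depends on $z$ only through $\iota$.

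*Step 4: counting preimages.* Suppose also that $V^\top z\in K$. If $j^*=0$, then $e^*$ lies in $K_\emptyset:=K^{C\epsilon}$. If $j^*=j\ge1$, the preactivation of a critical neuron is an affine function of $e$ determined by $\iota$. Its gradient has norm greater than $\epsilon^j$, and its value at $e^*$ is within $2\epsilon^{2j}$ of $\partial\mathcal I$. Thus $e^*$ lies in a set $K_\iota$ formed by intersecting the ball of radius $2$ with a union of at most $2n$ slabs of width $4\epsilon^j$. There are at most $3^{nj}$ lists of length $j$, so
$$\sum_\iota|K_\iota|\le|K^{C\epsilon}|+C\epsilon .$$

The nondifferentiability sets of the finitely many PL maps $\Psi_\iota$ have null images, which $\psi(z)$ avoids almost surely. Step 3 then gives $0<|\det\Psi_\iota'(e^*)|\le(1+C\epsilon)|\det T_N(z)|$. Hence
$$\frac1{|\det T_N(z)|}\le(1+C\epsilon)\sum_\iota\ \sum_{e\in K_\iota:\ \Psi_\iota(e)=\psi(z)}\frac1{|\det\Psi_\iota'(e)|},$$
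where the inner sum runs over points with an invertible derivative. The right side depends only on $\psi(z)$. Dividing by $p_0(\psi(z))$ and taking expectations integrates it against Lebesgue measure on $\{p_0>0\}$. A change of variables on each linear piece bounds the result by $(1+C\epsilon)\sum_\iota|K_\iota|$. ∎

We now apply this lemma to the tail of a deep network. Let $J_{D+1}=I_k$ and $J_i=J_{i+1}\Lambda_iW_i$. Given a layer $i$, a center $z_0$ and a scale $\alpha>0$, define
$$u=\frac{V^\top(h_a-z_0)}\alpha,\qquad M=\alpha\Sigma^{1/2}J_{i+1}\Lambda_iU,\qquad\tau=|\det M|^{2/k},\qquad v=q^{(k+2)/2}\tau^{-k/2}.\tag{7}$$

**Lemma 2 (Typical layers).** *Every exact network satisfies $\sum_i\|W_i\|_F^2\ge kD-O(1)$. If $\sum_i\|W_i\|_F^2\le kD+o(D)$, there are $D-o(D)$ layers, called typical, such that along every sequence of them:*

1. *$W-UV^\top\to0$.*
2. *If $(h_a-z_0)/\alpha$ is tight, every limit law of $(q,u,M)$ satisfies (3). Here $z_0$ and $\alpha$ may vary along the sequence.*
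3. *If $\mathcal I$ is bounded and $V$ converges, every limit law of $h_a$ is carried by an affine plane parallel to the range of $\lim V$.*

*Proof.* Since $Y$ has a density, $J_1=(f^*)'(x)$ has rank $k$ almost surely. It takes finitely many values. Define
$$\Phi_i=\sum_{j\le k}\big(s_j(W_i)^2-1-2\log s_j(W_i)\big)+\sum_{j>k}s_j(W_i)^2,\qquad\delta_i(x)=\log\frac{\operatorname{vol}J_{i+1}\operatorname{vol}W_i}{\operatorname{vol}J_i}.$$
Both are nonnegative. Telescoping gives
$$\sum_i(\Phi_i+2\delta_i)=\sum_i\|W_i\|_F^2-kD-2\log\operatorname{vol}J_1,$$
which proves the first assertion.

Put $\Delta_i=\Phi_i+\sqrt{\Phi_i}+\delta_i$. Under the norm bound, Cauchy–Schwarz gives $\sum_i\Delta_i\le\omega^4D$ almost surely, for some deterministic positive $\omega\to0$. Let $\mathcal A_i$ be the event that every run $\Delta_{i-1},\dots,\Delta_l$ has mean at most $\omega^2$.

For each $x$, at most $\omega^2D$ of these events fail. To see this, take the earliest start of a run with larger mean, remove that run, and repeat. The removed runs are disjoint and cover all such starts. Hence $\mathbb P(\mathcal A_i^c)\le\omega$ for all but $\omega D$ indices. Call $i$ typical if this holds and $3\le i<D$.

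For $j\le k$ we have $|\log s_j(W_l)|\le C(\Phi_l+\sqrt{\Phi_l})$, and $s_{k+1}(W_l)\le\sqrt{\Phi_l}$. As $\mathcal A_i$ is nonempty, part 1 follows for both $W_{i-1}$ and $W_i$. For fixed $\epsilon$ and large $D$, it also follows that the tail $W_i,\dots,W_D$ satisfies the hypothesis on $\mu_j$ in Lemma 1.

Let the columns of $O_l(x)$ be an orthonormal basis of the row space of $J_l$. Then
$$\operatorname{vol}(O_{l+1}^\top\Lambda_lW_l)=e^{-\delta_l}\operatorname{vol}W_l .$$
On $\mathcal A_i$, for $l\in\{i-1,i\}$, the contraction $O_{l+1}^\top\Lambda_lU_l$ thus has determinant of modulus $1-o(1)$. It is therefore nearly orthogonal. Uniformly on $\mathcal A_i$, this gives
$$(I-\Lambda_l)U_l\to0,\qquad O_{l+1}O_{l+1}^\top-U_lU_l^\top\to0,\qquad O_lO_l^\top-V_lV_l^\top\to0.\tag{8}$$

For the tail network, $J_iV=J_{i+j}T_j$. On $\mathcal A_i$, therefore,
$$\operatorname{vol}T_j\ge|\det O_i^\top V|\,\frac{\operatorname{vol}J_i}{\operatorname{vol}J_{i+j}}\ge(1-o(1))e^{-C\omega^2j},\qquad\|T_j\|\le e^{C\omega^2j}.$$
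Thus $s_k(T_j)\ge2^{-j}$ for all $j$ once $D$ is large. Apply Lemma 1 with radius $\alpha r$ and cube $\alpha K$, where $K$ is open. Since $p_0(f^*(x))|\det T_N|=\alpha^{-k}\operatorname{vol}W/v$, we obtain, for every $L>0$,
$$\mathbb E[\mathbf 1_{u\in K}\min(v,L)]\le\operatorname{vol}W\,\big[(1+C\epsilon)|K^{C\epsilon r}|+C\epsilon r^k\big]+L\big[\omega+\mathbb P(\|h_a-z_0\|>\alpha r)\big].$$
The integrand is lower semicontinuous in $(q,u,M)$. Let $D\to\infty$, $\epsilon\to0$, $r\to\infty$ and $L\to\infty$, in that order. This proves (3) for open cubes. Covering by cubes proves part 2.

For part 3, pass to a subsequence on which $U_{i-1}\to U_\infty$. By (8), $U_\infty$ has the same range as $\lim V$. We have $h_b^{i-1}=\beta_{i-1}+U_\infty e(x)+o(1)$, with $e(x)$ bounded. On $\mathcal A_i$, a neuron whose row of $U_\infty$ is nonzero eventually has gate $1$, by (8). Every other neuron has constant output up to $o(1)$. Hence $h_a^i=h_0+U_\infty e(x)+o(1)$ on $\mathcal A_i$, with $h_0$ deterministic and bounded. Passing to a limit of $h_0$ finishes the proof. ∎

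### B.2 The Canonical Distribution

**Lemma 3.** *Equation (4) has exactly one solution. With $\tau_*=q_*\chi(\|u_*\|)$, it satisfies*
$$\mathbb E[u_*\varphi(u_*)]=\mathbb E[\tau_*\nabla\varphi(u_*)]\quad\text{for all }\varphi\in C^1,\qquad k\,\mathbb E\tau_*=m.\tag{9}$$
*If $(q,u,M)$ satisfies (3) and $q$ has quantile function $Q$, then $\mathbb E\|u\|^2+\mathbb E\|M\|_F^2\ge2m$. Equality forces $(u,q)$ to have the law of $(u_*,q_*)$, and $M^\top M=q\chi(\|u\|)I$ almost surely.*

*Proof. Existence.* Let $b_k$ be the volume of the unit ball. For a positive function $\bar v$ on $(0,1)$, define
$$b_kr(t)^k=\int_0^t\bar v,\qquad\Pi(t)=\frac1{kb_k}\int_t^1r(s)^{2-k}ds,\qquad\mathcal T\bar v=Q\,\Pi^{-k/(k+2)}.$$
Let $v_0(t)=Q(t)(1-t)^{-k/(k+2)}$. Assumption 1 gives $Q\in L^a$ for some $a>(k+2)/2$, so $v_0$ is integrable by Hölder's inequality. It is also nondecreasing and bounded away from zero. For $\bar v=v_0$ we therefore have $r(t)^k\asymp t$ and $\Pi(t)\asymp1-t$. Thus $\mathcal Tv_0\asymp v_0$.

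The functions comparable to $v_0$ form a complete space under the metric $\|\log(v_1/v_2)\|_\infty$. On this space, $\mathcal T$ is monotone and homogeneous of degree $(k-2)/(k+2)<1$, so it is a contraction. At its fixed point, use $r$ as the variable and put $R=r(1)$, $\rho=1/\bar v$ and $\chi=\Pi^{2/(k+2)}$. Then $dt/dr=kb_kr^{k-1}\rho$ and $d\Pi/dr=-r\rho$, which give (4).

*The identity.* For any solution of (4), $\rho$ is bounded and $\Pi=\chi^{(k+2)/2}=\rho\tau_*$ is a compactly supported Lipschitz function of $u$. Its gradient is $-\rho u$. Integration by parts proves (9).

*Optimality.* By (3), $\tau>0$ almost surely. The arithmetic-geometric mean inequality gives
$$\|M\|_F^2\ge k\tau,\qquad k\tau+2\Pi v\ge(k+2)q\chi .$$
Equality requires $M^\top M=\tau I$ and $\tau=\Pi v$, respectively. Also, (3) gives $\mathbb E[\Pi(u)v]\le\int\Pi$. With $j_q(r)=r^2+(k+2)q\chi(r)$, we conclude that
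$$\mathbb E\|u\|^2+\mathbb E\|M\|_F^2\ge\mathbb E\,j_q(\|u\|)-2\int\Pi\ge\mathbb E\min_rj_q(r)-2\int\Pi.\tag{10}$$
Below $R$, we have $j_q'(r)=2r\,(1-q/Q(t(r)))$ outside a countable set. Above $R$, $j_q$ increases. Since $Q\circ t$ is nondecreasing, $\|u_*\|$ minimizes $j_{q_*}$. The triple $(q_*,u_*,\sqrt{\tau_*}I)$ has $v=1/\rho$ and attains equality at every step. Since $q_*$ has the law of $q$, the right side of (10) equals $2m$.

Suppose that another triple attains equality. Then $\tau=\Pi v>0$, so $\|u\|<R$. By (3), $u$ has a density. Thus $j_q'(\|u\|)=0$ almost surely, which means that $q=Q(t(\|u\|))$. Now $\tau=\Pi v$ gives $\tau=q\chi$ and $v=1/\rho(u)$. By (3), the density of $u$ is at most $\rho$. Both integrate to one, so they agree. This argument applies to any solution of (4), which also proves uniqueness. ∎

### B.3 Networks That Attain the Floor

**Lemma 4 (Rearrangement).** *Let $k\ge2$ and let $Y$ have a bounded, compactly supported density $p$. Let $\Omega\subset\mathbb R^k$ be bounded, open and convex, and let $u$ have a bounded positive density $\rho$ on $\Omega$. Suppose that $\zeta(u)$ has the law of $p(Y)$, and put $\tau=(\rho/\zeta)^{2/k}$. For continuous $w_1,w_2\ge0$ on $\mathbb R^k$ and $\epsilon>0$, there is a PL homeomorphism $\phi$ of $\mathbb R^k$ with $\phi(\operatorname{supp}p)\subset\Omega$ and*
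$$\mathbb E\big[w_1(\phi(Y))\|\phi'(Y)^{-1}\|_F^2+w_2(\phi(Y))\big]\le\mathbb E[kw_1(u)\tau(u)+w_2(u)]+\epsilon .$$

*Proof. Step 1: discretization.* Cut $\Omega$ by a grid into open cells $\Omega_j$, up to a null set. We use the following theorem [18]. Given finitely many finite atomless measures and measurable weights $a_j\ge0$ with $\sum_ja_j=1$, there is a measurable partition whose $j$-th part has mass $\int a_j$ under each measure.

Apply it to $dy$ and $p\,dy$ on $\{p>0\}$, with $a_j(y)=\mathbb P(u\in\Omega_j\mid\zeta(u)=p(y))$. We obtain sets $P_j$ with
$$\mathbb P(Y\in P_j)=\int_{\Omega_j}\rho,\qquad|P_j|=\int_{\Omega_j}\tau^{k/2}.$$
Set $\tau_j=(|P_j|/|\Omega_j|)^{2/k}$. The cell averages of the integrable function $\tau^{k/2}$ converge in $L^1$ as the mesh shrinks. Since $2/k\le1$, the step function with values $\tau_j$ converges to $\tau$ in $L^1$. We can therefore fix a grid for which
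$$\mathcal C=\sum_j\mathbb P(Y\in P_j)\Big(k\tau_j\sup_{\Omega_j}w_1+\sup_{\Omega_j}w_2\Big)\le\mathbb E[kw_1\tau+w_2]+\frac\epsilon2 .$$

*Step 2: destinations.* Fix $\delta\in(0,1)$. Choose a closed cube $B\subset\Omega$ so small that $|\Omega_j\setminus B|>(1-\delta)^k|\Omega_j|$ for every $j$. Let $\phi_0$ be a homothety onto $B$ from a cube containing $\operatorname{supp}p$. Divide the latter cube into small cubes of side $s$. Give a small cube the label $j$ if more than half of it lies in $P_j$. As $s\to0$, the union of the cubes labelled $j$ converges to $P_j$ in measure.

Assign to each cube labelled $j$ a closed destination cube of side $(1-\delta)s/\sqrt{\tau_j}$ in $\Omega_j\setminus B$. The total volume of these destinations tends to $(1-\delta)^k|\Omega_j|$, so for small $s$ they can be chosen disjoint.

*Step 3: moving the cubes.* The *core* of a small cube is the concentric cube of half its side. We claim that there is a PL homeomorphism $\phi_1$, equal to the identity outside $\Omega$, such that $\phi_1\phi_0$ maps each labelled core onto its destination by a homothety and equals $\phi_0$ on each unlabelled core.

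Move the images of the cores one at a time. Since $k\ge2$, the complement of the other cubes in $\Omega$ is connected. The moving cube can thus be shrunk, translated along a path and enlarged to its destination without touching them. A sufficiently small move $y\mapsto y+a+ty$ extends to the PL homeomorphism $y\mapsto y+a\varphi_0(y)+t\varphi_1(y)$. Here $\varphi_0$ and $\varphi_1$ are PL, equal $1$ and $y$ on the moving cube, and vanish outside a small neighborhood of it. By compactness of the path, finitely many such moves and their inverses suffice.

*Step 4: removing the gaps.* Let $\phi_2$ be the coordinatewise PL homeomorphism that preserves each small cube and maps its concentric cube of side $(1-\delta')s$ onto its core. All its slopes are at least $1/2$. For $\phi=\phi_1\phi_0\phi_2$, the norm $\|(\phi')^{-1}\|$ is therefore bounded uniformly in $\delta'$. The gaps between the concentric cubes contribute nothing to the cost as $\delta'\to0$.

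On a concentric cube labelled $j$, we have $\phi\in\Omega_j$ and $\|(\phi')^{-1}\|_F^2\le k\tau_j/(1-\delta)^2$. On unlabelled ones, the integrand is bounded independently of $s$, and their probability tends to zero. Letting $\delta'\to0$ and then $s\to0$ bounds the cost by $\mathcal C/(1-\delta)^2+o(1)$. Finally, take $\delta$ small. ∎

**Lemma 5 (Upper bound).** *In either setting, for every $\epsilon>0$ and bounded $\lambda$,*
$$\inf F\le kD+\lambda D(S_*+\epsilon)+O_\epsilon(1).$$

*Proof.* Every real PL function on a convex domain is a finite maximum of finite minima of affine functions [19]. Hence, on a compact set, a PL map $\mathbb R^{d'}\to\mathbb R^{k'}$ is computed exactly by a network of width $d'+k'+1$, as in [20]. The neurons store the input, $k'$ running maxima and one running minimum. The updates use $\min(s,t)=t-(t-s)_+$ and $\max(s,t)=t+(s-t)_+$. After affine rescaling, $\sigma$ reproduces both the identity and the positive part on any bounded range.

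Suppose that $V$ has orthonormal columns and $h_0+\alpha V\Omega\subset\mathcal I^n$. Given $\phi$ from Lemma 4, build a network in three parts:

- An encoder computes $h=h_0+\alpha V\phi(Y)$.
- The middle layers have $W=VV^\top$ and $\beta=(I-VV^\top)h_0$.
- A decoder computes $\Sigma^{-1/2}\phi^{-1}(V^\top(h-h_0)/\alpha)$.

The encoder and decoder have depth and cost bounded independently of $D$. Each middle layer fixes $h$ and has $\|W\|_F^2=k$. Since $\Omega$ is open, every neuron with a nonzero row of $V$ has gate $1$. In these layers, therefore, $\operatorname{Tr}G_b(x)=\alpha^{-2}\|\phi'(Y)^{-1}\|_F^2$.

For mean-field noise, let $\Omega$ be the ball of radius $R$, and let $\alpha$ be small. Use $\rho$ from (4), $\zeta=(Q\circ t)^{-(k+2)/2}$, $w_1=1$ and $w_2=\|u\|^2$. Then $\tau=\tau_*$, and Lemma 4 gives $\alpha^{-2}\operatorname{Tr}H_a+\alpha^2\operatorname{Tr}G_b\le2m+\epsilon$. Hence $S_i\le(m+\epsilon/2)^2$.

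For full noise, take $\alpha=1$ and a plane $E=h_0+\operatorname{range}V$ whose integral $\mathcal V_E$ is close to $\mathcal V$. Let $\Omega$ be the interior of $\{u:h_0+Vu\in\mathcal I^n\}$, and set $w_1=1+\|h_0+Vu\|^2$ and $w_2=0$. The probability density $\nu=w_1^{-k/2}/\mathcal V_E$ defines an atomless measure. We can thus choose $\zeta$ whose law under $\nu$ is the law of $p(Y)$ under the weight $q/\mathbb Eq$. Put
$$\rho=(\mathbb Eq)\,\zeta^{2/(k+2)}\nu .$$
This is a bounded probability density under which $\zeta$ has the law of $p(Y)$. Moreover,
$$w_1\tau=(\mathbb Eq/\mathcal V_E)^{2/k}\zeta^{-2/(k+2)},\qquad\mathbb E[kw_1\tau]=k\,(\mathbb Eq)^{(k+2)/k}\,\mathcal V_E^{-2/k}.\tag{11}$$
By Lemma 4, the noise per middle layer can be made at most $S_*+\epsilon$. ∎

### B.4 Proofs of Theorems 1–3

With the notation of (7), write $\alpha\Sigma^{1/2}J_{i+1}\Lambda_i=MU^\top+M^\perp$, so that $M^\perp U=0$. Then
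$$\alpha^2G_b(x)=(MU^\top+M^\perp)^\top(MU^\top+M^\perp),\qquad\alpha^2\operatorname{Tr}G_b(x)=\|M\|_F^2+\|M^\perp\|_F^2.\tag{12}$$

*Proof of Theorem 3.* Take any sequence of typical layers with $S_i\to S_\infty<\infty$. We show that $S_\infty\ge S_*$.

For full noise, use $z_0=0$ and $\alpha=1$, and let $w=1+\|h_a\|^2$. By (12), $(q,h_a,M)$ is tight. Pass to a subsequence on which it converges in law and $U,V$ converge. By Lemma 2, the limit satisfies (3), and $h_a$ lies in a section $E\cap\mathcal I^n$ on which $u$ is an isometric coordinate. Thus $\mathbb E[vw^{-k/2}]\le\mathcal V$. Hölder's inequality gives
$$\mathbb Eq=\mathbb E\big[(w\tau)^{k/(k+2)}(vw^{-k/2})^{2/(k+2)}\big]\le(\mathbb E[w\tau])^{k/(k+2)}\mathcal V^{2/(k+2)}.\tag{13}$$
By Fatou's lemma, with expectations under the limit law,
$$S_\infty\ge\mathbb E[w\|M\|_F^2]\ge k\,\mathbb E[w\tau]\ge S_*.\tag{14}$$

For mean-field noise, use $z_0=\mathbb Eh_a$ and $\alpha^2=\operatorname{Tr}H_a/m$. Then
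$$\mathbb E\|u\|^2+\alpha^{-2}\mathbb E\|(I-VV^\top)(h_a-z_0)\|^2=m,\qquad\mathbb E\|M\|_F^2+\mathbb E\|M^\perp\|_F^2=S_i/m.\tag{15}$$
Pass again to a convergent subsequence. Lemmas 2 and 3 give, under the limit law,
$$m+S_\infty/m\ge\mathbb E\|u\|^2+\mathbb E\|M\|_F^2\ge2m.\tag{16}$$
Hence $S_\infty\ge m^2$. ∎

*Proofs of Theorems 1 and 2.* Lemma 5 and Assumption 2 give $F\le kD+\lambda D(S_*+o(1))$. Since $\lambda\to0$, Lemma 2 and Theorem 3 apply. Together they give the matching lower bound on $F$, and hence the formula for $\inf F$. The lower bound on the weights also gives $D^{-1}\sum_iS_i\le S_*+o(1)$. Since $S_i\ge S_*-o(1)$ uniformly over typical layers, $S_i\to S_*$ in almost every typical layer.

It suffices to prove each remaining claim along the convergent subsequences used above, now with $S_\infty=S_*$. We use the fact that nonnegative variables that converge in law, and whose means converge to the finite mean of the limit, are uniformly integrable.

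*Full noise.* Equality holds in (13) and (14). In the limit, $M^\top M=\tau I$, and $w\tau$ is proportional to $vw^{-k/2}=q^{(k+2)/2}(w\tau)^{-k/2}$. Thus $w\tau$ is proportional to $q$, and (14) identifies the factor as $\kappa$.

Along the sequence, $\mathbb E[w\|M^\perp\|_F^2]\to0$ and $w\|M\|_F^2$ is uniformly integrable. Hence $wM^\top M-\kappa qI\to0$ in $L^1$. By (12), Cauchy–Schwarz and $Z_b-UU^\top\to0$, part 1 of Theorem 1 holds for $c=b$. The case $c=a$ follows from $G_a(x)=W^\top G_b(x)W$.

In the limit, $vw^{-k/2}=\mathcal Vq/\mathbb Eq$. By (3), the weighted law of $h_a$ is dominated by $\mathcal V^{-1}w^{-k/2}dh$ on $E\cap\mathcal I^n$. The latter has mass at most one, so the two measures agree. This proves part 2.

*Mean-field noise.* Equality holds in (16). The two remainder terms in (15) therefore tend to zero, and $\|u\|^2$ and $\|M\|_F^2$ are uniformly integrable. Together with $h_b-\mathbb Eh_b=W(h_a-\mathbb Eh_a)$, this proves part 1 of Theorem 2.

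The equality case of Lemma 3 proves part 2. Since $\chi$ is bounded and continuous, it also gives $M^\top M-q\chi(\|u\|)I\to0$ in $L^1$. Part 3 follows from (12) as before.

By part 3 and (9), $\alpha^2\operatorname{Tr}G_c\to m$. For $c=a$, the two sides of (2) therefore converge to
$$m^{-1/2}\,\mathbb E\big[Vu_*\,\varphi(Vu_*/\sqrt m)\big]\qquad\text{and}\qquad m^{-1}\,\mathbb E\big[\tau_*VV^\top\nabla\varphi(Vu_*/\sqrt m)\big],$$
where $V$ now denotes its limit. These are equal by (9). For $c=b$, replace $V$ by $U$. This proves part 4. Linear $\varphi$ and the average of part 3 give the six relations of the CRH. ∎

### B.5 Proof of Proposition 1

*Part 1.* In a linear network, $f=Jh_c+\text{const}$ for a constant matrix $J$. Thus $G_c=J^\top\Sigma J$ and $\operatorname{cov}(Y)=\Sigma^{1/2}JH_cJ^\top\Sigma^{1/2}$, which proves the claim about eigenvalues. Under the CRH, $H_c$ and $G_c$ are multiples of one orthogonal projection [1, Theorem 2(4)]. All these eigenvalues must then be equal.

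*Part 2.* Append to $Y$ an independent coordinate that is uniform on $[0,\delta]$. The joint density $\tilde p$ satisfies $\int\tilde p^{(k+1)/(k+3)}=O(\delta^{2/(k+3)})$. Apply Lemma 4 in dimension $k+1$, with $\Omega$ the unit cube, $w_1=1$, $w_2=0$, and the choice of $\rho$ and $\zeta$ that led to (11). This gives maps $\phi$ with $\mathbb E\|(\phi')^{-1}\|_F^2\to0$ as $\delta\to0$.

Use the construction of Lemma 5 with middle layers of rank $k+1$ and a fixed $\alpha$, and let the decoder discard the extra coordinate. Width $d+k+2$ suffices because $d\ge k$. By Fubini's theorem, we can fix a value of the extra coordinate at which the cost is at most its average and backpropagation through the decoder is almost surely correct. The resulting network is exact. Its middle layers have uniformly bounded activations and arbitrarily small $S_i$, for either noise term. Hence $\inf F\le(k+1)D+o(D)$.

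Since the weights cost at least $kD-O(1)$, we obtain $\limsup D^{-1}\sum_iS_i\le1/\lambda$. If $D^{-1}\sum_i\|W_i\|_F^2\to k$ along a subsequence, Theorem 3 would give $\liminf D^{-1}\sum_iS_i\ge S_*>1/\lambda$ along it. This is a contradiction. ∎
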